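# Lossless LMI synthesis of memoryless dissipative feedback for distributed delay systems, with dimension-free tuning at fixed conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study memoryless state feedback that makes a linear system stable and strictly dissipative. The system has one constant delay, exponential-polynomial distributed kernels and no uncertainty. Feng and Nguang gave sufficient linear matrix inequalities (LMIs) with scalar tuning parameters. We give LMIs that are also necessary for a suitable tuning matrix, and we bound the size of that matrix.

Suppose that the plant has $p$ inputs and data of norm at most $a$, and that some gain, however large, has sensitivity index at most $\kappa$ and dissipation margin $\varepsilon$. Then $O(p^2\log^2(2/\varepsilon))$ tuning parameters suffice, and the tuning matrix can be taken from a fixed list of $\exp O(p^2\log^3(2/\varepsilon))$ values. The constants depend on $a$ and $\kappa$, but not on the state dimension. For regular plants whose disturbance acts on every state, $\kappa$ is bounded in terms of $a$, so the list solves the problem globally to accuracy $\varepsilon$.

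## 1. Introduction

Distributed delay systems (DDS) describe processes whose evolution depends on a whole segment of their past. In the time domain they are usually studied through Liapunov-Krasovskiĭ functionals [2], which integral inequalities such as the Bessel-Legendre inequality [3] reduce to LMIs. For stability analysis with a pointwise delay, these LMIs are known to become necessary as their order grows [4].

Synthesis is harder, because the gain multiplies the parameters of the functional. Feng and Nguang [1, Theorem 1] removed these products by a slack variable with scalar tuning parameters, and obtained sufficient LMIs for dissipative memoryless feedback. The method has since been extended to several delays and square-integrable kernels, with an iteration that converges to a stationary point [5, 6]. Related sufficient conditions appear in [7] and in [8], which carries the two-step procedure of [9] over to delay systems. The convex method of [10] returns controllers with memory. None of these methods is guaranteed to find a memoryless gain when one exists.

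A memoryless law sees only part of the state of a delay system. The problem is therefore related to static output feedback, which is NP-hard even with one input [11, 12]. Convergent inner approximations exist for polynomial matrix inequalities [13], but they need a known bounding set and treat every entry of the gain as an indeterminate.

This paper shows that, up to an exponentially small error, the nonconvexity lies in the restriction of the gain to a short Krylov subspace of the plant. We use that restriction as the tuning matrix and compute the rest of the gain by LMIs. The resulting conditions are necessary and sufficient for stability with strict dissipativity. For fixed data norms, sensitivity index and margin, the number of tuning parameters is bounded independently of the state dimension. We also show that a large gain can be replaced by one of bounded norm, so that tuning becomes a finite enumeration whose failure proves that no gain has the prescribed index and margin.

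Several ingredients are borrowed. The functional and its analysis LMIs come from [1], and our converse for them is an auxiliary result in the spirit of [4]. That a gain which closes no loop enters affinely is the simplest case of quadratic invariance [14]. Commuting a parameter with scalar filters is familiar from finite-dimensional Youla parametrizations [15]. Fast convergence of Krylov approximations is classical for matrix functions [16].

Section 2 states the problem and the lemmas. Section 3 gives the synthesis theorems, Section 4 two examples, and Section 5 the conclusion. The longer proofs of lemmas are in the appendices.

**Notation:** $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the spectral norm of a matrix or the $\mathcal L_2$ norm of a function. $\mathbb C_+$ is the closed right half-plane, and $\|F\|_\infty=\sup_{s\in\mathbb C_+}\|F(s)\|$. We write $\mathbf{Sy}(X)=X+X^\top$. The symbols $\mathbf{col}$, $\oplus$ and $\otimes$ denote stacking, direct sum and Kronecker product.

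## 2. Preliminaries and Problem Formulations

With $r>0$, consider

$$
\begin{aligned}
\dot x(t)&=A_1x(t)+A_2x(t-r)+\int_{-r}^0A_3M(\tau)x(t+\tau)\,d\tau+B_1u(t)+B_2w(t),\\
z(t)&=C_1x(t)+C_2x(t-r)+\int_{-r}^0C_3M(\tau)x(t+\tau)\,d\tau+D_1u(t)+D_2w(t),
\end{aligned}\tag{1}
$$

where $x\in\mathbb R^n$, $u\in\mathbb R^p$, $w\in\mathbb R^q$ and $z\in\mathbb R^m$. The kernels are those of [1].

**Assumption 1.** $M(\tau)=\mathbf m(\tau)\otimes I_n$, where $\mathbf m$ has $\rho$ linearly independent entries and $\mathbf m'=\mathsf M\mathbf m$ for a constant matrix $\mathsf M$.

The supply rate is $-\Phi$, where

$$
\Phi(z,w)=\begin{bmatrix}z\\w\end{bmatrix}^*\mathbf J\begin{bmatrix}z\\w\end{bmatrix},\qquad
\mathbf J=\begin{bmatrix}J_1&J_2\\J_2^\top&J_3\end{bmatrix},\qquad J_1\succeq0. \tag{2}
$$

Our $J_1$ is written $J_1^{-1}$ in [1]. Put $\hat{\mathbf m}(s)=\int_{-r}^0\mathbf m(\tau)e^{s\tau}d\tau$ and

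$$A(s)=A_1+A_2e^{-sr}+A_3(\hat{\mathbf m}(s)\otimes I_n),$$

and define $C(s)$ in the same way. For the feedback $u=Kx$, let

$$\Delta=sI-A(s),\qquad \Delta_K=\Delta-B_1K,\qquad R_K=\Delta_K^{-1},\qquad T_K=(C+D_1K)R_KB_2+D_2 .$$

**Definition 1.** A gain $K$ is *stabilizing* if $\Delta_K$ is invertible on $\mathbb C_+$, which is equivalent to exponential stability [2]. It is *admissible with margin* $\varepsilon>0$ if, in addition,

$$\Phi(T_K(j\omega)w,w)\le-\varepsilon|w|^2\qquad\text{for all }\omega\in\mathbb R,\ w\in\mathbb C^q. \tag{3}$$

Its *index* is $\|\mathbf{col}(I,K)R_K\|_\infty$. For $\kappa\ge1\ge\varepsilon$, the set of admissible gains with margin $\varepsilon$ and index at most $\kappa$ is denoted by $\mathcal K(\kappa,\varepsilon)$.

Inequality (3) is strict dissipativity. It extends to $\mathbb C_+$, since its left side is bounded and subharmonic there. The index does not bound $\|K\|$: for $\dot x=u=-kx$ it is at most $\sqrt2$ for all $k\ge1$.

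Let $a\ge1$ be an upper bound for $r$, for $\max_\tau|\mathbf m(\tau)|$, and for the norms of $A_i,B_i,C_i,D_i,\mathbf J,\mathsf M$. Set

$$h=2a\kappa/\varepsilon .$$

A quantity is called *moderate* if it is at most $h^c$. Here and below, $c$ is an absolute constant that may change from line to line. In particular, $c$ never depends on $n,m,p,q,\rho$.

**Lemma 1** (strict KYP lemma [17]). *Let $\mathbf A,\mathbf H,\mathbf Q$ be real, where $\mathbf Q$ is symmetric and $\mathbf H$ selects a subvector. There is a symmetric $P$ with $\mathbf{Sy}(\mathbf H^\top P\mathbf A)+\mathbf Q\prec0$ if and only if $\chi^*\mathbf Q\chi<0$ for every complex $\chi\ne0$ that satisfies $\mathbf H\chi=0$ or $\mathbf A\chi=j\omega\mathbf H\chi$ for some real $\omega$.*

We shall use a form of (3) that tolerates errors in the state equation:

$$\Phi(z,w)+\eta\left(|\xi|^2+|w|^2\right)\le\eta^{-1}|f|^2,\qquad 0<\eta\le1. \tag{4}$$

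A gain $K$ has *property* $\mathrm P(\eta)$ if (4) holds for all $s\in\mathbb C_+$ and all complex $x,w$, with

$$u=Kx,\quad \xi=\mathbf{col}(x,u),\quad f=\Delta(s)x-B_1u-B_2w,\quad z=C(s)x+D_1u+D_2w. \tag{5}$$

For $w=0$, this property gives $|\xi|\le|f|/\eta$.

**Lemma 2.**

*(a) Let $b\ge\max(1,\|\mathbf J\|)$. Suppose that (4) holds and $|z|\le b(|\xi|+|w|)$. If $\xi',f',z'$ each differ from $\xi,f,z$ by at most $\eta(|\xi'|+|w|+|f'|)/(100b^2)$, then $(\xi',w,f',z')$ satisfies (4) with $\eta/4$.*

*(b) Every $K\in\mathcal K(\kappa,\varepsilon)$ has property $\mathrm P(\eta)$ with $1/\eta$ moderate.*

*Proof.* (a) Put $t=|\xi'|+|w|+|f'|$ and $\theta=\eta/(100b^2)$. Then $|z|\le2bt$ and $|z'|\le3bt$, so $\Phi$ changes by at most $7b^2\theta t^2$. Also $|\xi|^2\ge\frac12|\xi'|^2-\theta^2t^2$ and $|f|^2\le2|f'|^2+2\theta^2t^2$. After substitution in (4), the error terms total at most

$$0.071\,\eta t^2\le\tfrac\eta4\left(|\xi'|^2+|w|^2+|f'|^2\right),$$

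which gives the claim.

(b) Since $x=R_K(B_2w+f)$, we have $|\xi|\le\kappa(a|w|+|f|)$ and $\Phi(z,w)\le-\varepsilon|w|^2+h^c(|w||f|+|f|^2)$. Apply Young's inequality. ■

Next we recall the analysis conditions of [1], with polynomials added to the basis. Let the column $\mathbf m_N$ be an orthonormal basis, in $\mathcal L_2(-r,0)$, of the span of the entries of $\mathbf m$ and the polynomials of degree at most $N$. Then $\mathbf m_N'=\mathsf M_N\mathbf m_N$ and $\mathbf m=\Lambda\mathbf m_N$ for constant matrices $\mathsf M_N$ and $\Lambda$. With $M_N=\mathbf m_N\otimes I$ and $y(t)=\int_{-r}^0M_N(\tau)x(t+\tau)d\tau$, the functional is

$$
\mathsf v=\begin{bmatrix}x(t)\\y(t)\end{bmatrix}^\top P\begin{bmatrix}x(t)\\y(t)\end{bmatrix}+\int_{-r}^0x^\top(t+\tau)\big[S+(\tau+r)U\big]x(t+\tau)\,d\tau. \tag{6}
$$

For a system without control input, let $\chi=\mathbf{col}(x(t),x(t-r),y(t),w(t))$. Define $\mathbf H\chi=\mathbf{col}(x,y)$, $\mathbf I\chi=w$, and

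$$
\mathbf A=\begin{bmatrix}A_1&A_2&A_3(\Lambda\otimes I)&B_2\\M_N(0)&-M_N(-r)&-\mathsf M_N\otimes I&0\end{bmatrix},\qquad
\mathbf C=\begin{bmatrix}C_1&C_2&C_3(\Lambda\otimes I)&D_2\end{bmatrix}.
$$

The *Krasovskiĭ inequalities of order $N$* are

$$
\begin{gathered}
S\succ0,\qquad U\succ0,\qquad P+\big[0_n\oplus(I\otimes S)\big]\succ0,\\[2pt]
\begin{bmatrix}\mathbf{Sy}(\mathbf H^\top P\mathbf A+\mathbf C^\top J_2\mathbf I)+\big[(S+rU)\oplus(-S)\oplus(-I\otimes U)\oplus J_3\big]&\mathbf C^\top J_1^{1/2}\\J_1^{1/2}\mathbf C&-I\end{bmatrix}\prec0 .
\end{gathered}\tag{7}
$$

They are jointly affine in $P,S,U$ and the output matrix $\mathbf C$.

**Lemma 3.** *Let $B_1=0$ and $D_1=0$.*

*(a) If (7) holds, then $\mathsf v$ is a nonnegative storage functional. Moreover, there is $\eta_0>0$ such that $\Phi(C(s)x+D_2w,w)\le-\eta_0(|x|^2+|w|^2)$ whenever $s\in\mathbb C_+$ and $\Delta(s)x=B_2w$.*

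*(b) If $0\in\mathcal K(\kappa,\varepsilon)$, then (7) is feasible for all $N\ge h^c$.*

*Proof.* See Appendix A. ■

Applied to the closed loop, Lemma 3 shows that the admissible gains are exactly those certified by (7) at some order. In particular, they give stability and dissipativity in the sense of [1].

**Lemma 4** (gain reduction). *If $\mathcal K(\kappa,\varepsilon)\ne\emptyset$, then there is a gain $K$ with property $\mathrm P(\eta)$ such that $\|K\|$ and $1/\eta$ are moderate and $\|R_K\|_\infty\le2\kappa$.*

*Proof.* See Appendix B. ■

Finally we define the Krylov subspace. By Assumption 1, $A(s)=A(s,e^{-sr})$ for large $|s|$, where

$$A(s,\zeta)=A_1+\zeta A_2+A_3\Big[(sI+\mathsf M)^{-1}\big(\mathbf m(0)-\zeta\mathbf m(-r)\big)\otimes I_n\Big].$$

This matrix is affine in $\zeta$ and analytic at $s=\infty$. The Neumann series therefore has the form

$$G(s,\zeta):=(sI-A(s,\zeta))^{-1}B_1=\sum_{k\ge1}\sum_{i=0}^{k-1}G_{ki}\,\zeta^is^{-k}. \tag{8}$$

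Let $\mathcal V_\ell$ be the span of the columns of all $G_{ki}$ with $k\le\ell$. Without delays it is the range of $[B_1\ \ A_1B_1\ \cdots\ A_1^{\ell-1}B_1]$. Let the columns of $W\in\mathbb R^{n\times\nu}$ be an orthonormal basis of $\mathcal V_\ell$, and put $\Pi=I-WW^\top$. Then

$$\nu\le p\,\ell(\ell+1)/2. \tag{9}$$

**Lemma 5** (localization). *If $K$ is stabilizing and $\|R_K\|_\infty\le\kappa'$ with $\kappa'\ge1$, then*

$$\|(s+1)\Pi R_KB_1\|_\infty\le96a^3\kappa'(1+\|K\|)\,2^{-\ell/(896a^6\kappa')}.$$

*Proof.* See Appendix C. ■

## 3. Main Results on Controller Synthesis

Fix integers $\ell,L,N\ge1$, a number $\delta>0$ and a tuning matrix $\Theta\in\mathbb R^{p\times\nu}$. We look for a gain

$$K=K_0+E,\qquad K_0=\Theta W^\top,\qquad EW=0, \tag{10}$$

where $E\in\mathbb R^{p\times n}$ is a decision variable. Write $\Delta_0=\Delta_{K_0}$ and $R_0=R_{K_0}$. A value of $\Theta$ for which $\Delta_0(1)$ is singular is discarded. Otherwise, expand at $s=1$:

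$$F(s):=(s+1)R_0(s)B_1=\sum_{k\ge0}F_k\Big(\frac{s-1}{s+1}\Big)^k .$$

For $0\le k<L$, define the known quantities

$$
\begin{gathered}
Z_k=\Big(1-\frac kL\Big)WW^\top F_k,\qquad \varphi_k(s)=\frac{(s-1)^k}{(s+1)^{k+1}},\\
Z(s)=\sum_{k<L}\varphi_k(s)Z_k,\qquad Y(s)=B_1-\Delta_0(s)Z(s).
\end{gathered}\tag{11}
$$

For a signal $g$, the Laguerre filters $\psi_k=\varphi_kg$ are realized by

$$\dot\psi_k=-\psi_k-2\sum_{i<k}\psi_i+g. \tag{12}$$

We introduce two auxiliary systems, written in transfer notation. The system $\Sigma_1$ has states $\hat x$ and $\psi_k=\varphi_k\hat x$, inputs $(w,d)$ and outputs $(z,v)$:

$$
\begin{gathered}
\Delta_0(s)\hat x=B_2w+d,\qquad v=E\hat x,\\
z=\big(C(s)+D_1K_0\big)\Big(\hat x+\sum_{k<L}Z_kE\psi_k\Big)+D_1v+D_2w .
\end{gathered}\tag{13}
$$

The system $\Sigma_2$ has states $\varphi_kv$, input $v$ and output $d=Y(s)v$. The derivatives of the filter states in this output are eliminated by (12). In place of $\Phi$, the two systems are assigned the forms

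$$\Phi_1=\Phi(z,w)+\delta|v|^2-\delta^{-1}|d|^2,\qquad \Phi_2=\delta^{-1}|d|^2-\delta|v|^2. \tag{14}$$

Both systems are of type (1), with the same $r$ and $\mathbf m$ and no control input, and both forms are of type (2). The variable $E$ occurs only in the output matrices of $\Sigma_1$, where it occurs affinely. Hence the following problem is an LMI in $E$ and two triples $(P,S,U)$.

> **LMI($\Theta$):** $EW=0$, and (7) holds at order $N$ for both $(\Sigma_1,\Phi_1)$ and $(\Sigma_2,\Phi_2)$.

**Theorem 1.** *Consider (1) under Assumption 1, with a supply rate of the form (2).*

*(i) For all $\ell,L,N,\delta,\Theta$, every solution of LMI($\Theta$) gives an admissible gain $K=\Theta W^\top+E$.*

*(ii) Every admissible gain is obtained in this way.*

*(iii) There are absolute constants $c_0,\dots,c_4$ with the following property. Let*

$$\delta=h^{-c_1},\qquad L=\lceil h^{c_2}\rceil,\qquad N=\lceil h^{c_3}\rceil,\qquad \ell=\lceil c_4a^6\kappa\log h\rceil. \tag{15}$$

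*If $\mathcal K(\kappa,\varepsilon)\neq\emptyset$, then there is $\Theta_\star$ with $\|\Theta_\star\|\le h^{c_0}$ such that LMI($\Theta$) is feasible whenever $\|\Theta-\Theta_\star\|\le h^{-c_0}$. If $K_\star\in\mathcal K(\kappa,\varepsilon)$ and $\|K_\star\|\le a$, one can take $\Theta_\star=K_\star W$ and $E=K_\star\Pi$.*

*With the choice (15), $\Theta$ has at most $c\,p^2a^{12}\kappa^2\log^2h$ entries, and the LMI has dimension at most $(n+m+p+q)\rho\,h^c$.*

*Proof.* The two counts follow from (9), (13) and (15). Part 1 proves (i), and Part 2 proves (iii). Statement (ii) follows from the last sentence of (iii), on taking $\Theta=\Theta_\star$ and enlarging $a$ to bound the given gain.

*Part 1.*

Let $s\in\mathbb C_+$ and $\Delta_K(s)x=B_2w$. Put

$$v=Ex,\qquad \hat x=x-Z(s)v,\qquad d=Y(s)v .$$

Since $EW=0$, we have $EZ(s)=0$, so $E\hat x=v$. The $\varphi_k$ are scalar, and therefore

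$$x=\hat x+\sum_{k<L}Z_kE\,\varphi_k(s)\hat x,\qquad \Delta_0\hat x=B_1v+B_2w-\Delta_0Zv=B_2w+d .$$

Thus these vectors solve the equations of both $\Sigma_1$ and $\Sigma_2$ at $s$, and the output $z$ in (13) is the closed-loop output. Apply Lemma 3(a) to both systems and add the results. The terms containing $\delta$ cancel, leaving

$$\Phi(z,w)\le-\eta_0\left(|\hat x|^2+|w|^2\right).$$

If $w=0$, the left side is nonnegative, so $\hat x=0$ and hence $x=0$. Therefore $K$ is stabilizing. The same inequality gives (3).

*Part 2.*

*Choice of the gain.* Let $K_\star$ be the gain of Lemma 4, or the given gain if its norm is at most $a$. In the second case use Lemma 2(b). In both cases $\|R_{K_\star}\|_\infty\le2\kappa$, and $K_\star$ has property $\mathrm P(4\eta)$ with $\|K_\star\|$ and $1/\eta$ moderate.

Set $\Theta_\star=K_\star W$ and $E=K_\star\Pi$. The gain (10) is then $K=K_\star+(\Theta-\Theta_\star)W^\top$. For $c_0$ large enough, $\|\Theta_\star\|\le h^{c_0}$. Lemma 2(a) and a Neumann series then show that $K$ has property $\mathrm P(\eta)$ and that $\|R_K\|_\infty\le4\kappa$. Next fix $c_1$ so that

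$$\delta\le\eta/3,\qquad 2\delta\|E\|^2\le\eta. \tag{16}$$

*The gain $K_0$ is stabilizing.* By Lemma 5,

$$e_\ell:=\|(s+1)\Pi R_KB_1\|_\infty\le h^{\,c-c_4/6000}.$$

Since $E=E\Pi$, a large $c_4$ gives $\|ER_KB_1\|_\infty\le\frac12$. Now $\Delta_0=\Delta_K+B_1E$, so on $\mathbb C_+$

$$R_0=R_K-R_KB_1(I+ER_KB_1)^{-1}ER_K,\qquad R_0B_1=R_KB_1(I+ER_KB_1)^{-1}.$$

Hence $\Theta$ is not discarded, $\|R_0\|_\infty$ is moderate with an exponent independent of $c_4$, and

$$\|\Pi F\|_\infty\le2e_\ell. \tag{17}$$

*The residual $Y$ is small.* The identity $sR_0=I+(A+B_1K_0)R_0$ gives $\|R_0(s)\|\le h^c/(1+|s|)$. Together with $R_0'=-R_0\Delta_0'R_0$, it yields

$$\|F(s)-B_1\|\le\frac{h^c}{1+|s|},\qquad\|F'(s)\|\le h^c\qquad(s\in\mathbb C_+).$$

Parametrize the imaginary axis by $(s-1)/(s+1)=e^{j\vartheta}$, with $|\vartheta|\le\pi$. Then $\|F-B_1\|\le h^c|\vartheta|$ and $\|dF/d\vartheta\|\le h^c/\vartheta^2$. Consider two points of the circle at distance $t\le1$. If one of them lies within $2t^{1/3}$ of $\vartheta=0$, use the first bound, and otherwise use the second. In either case the values of $F$ differ by at most $h^ct^{1/3}$.

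Integrating this estimate against the Fejér kernel shows that the $L$th Fejér mean of $F$ is within $h^cL^{-1/3}$ of $F$. By (11), $(s+1)Z$ equals $WW^\top$ times that mean. We also have $Y=\Delta_0(R_0B_1-Z)$ and $\|\Delta_0(s)\|\le h^c|s+1|$. With (17), this gives

$$\|Y\|_\infty\le h^c\left(e_\ell+L^{-1/3}\right)\le\delta/2, \tag{18}$$

once $c_2$ and $c_4$ are large enough.

*Feasibility.* The nonzero entries of the resolvent of the scalar filter (12) are $1/(s+1)$ and functions $-2\varphi_i(s)/(s+1)$. Its norm on $\mathbb C_+$ is therefore at most $2L$. Also $\|Z_k\|\le\|F\|_\infty$. Hence $\Sigma_1$ and $\Sigma_2$ are stable, with moderate data and moderate resolvent bounds. By (18), $\Sigma_2$ has margin $3\delta/4$.

Take a solution of (13) at $s=j\omega$, and put $x=\hat x+Z(s)v$. Then $Ex=v$, and

$$\Delta_Kx-B_2w=d-Yv .$$

Moreover, $z$ is the output in (5). Property $\mathrm P(\eta)$ gives

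$$\Phi(z,w)+\eta\left(|x|^2+|w|^2\right)\le\frac2\eta\left(|d|^2+\delta^2|v|^2\right).$$

Using $|v|\le\|E\||x|$ and (16), we obtain $\Phi_1\le-\eta(|w|^2+|d|^2)$. So $\Sigma_1$ has margin $\eta$.

For each auxiliary system, the quantity playing the role of $h$ is therefore moderate. By Lemma 3(b), both sets of inequalities (7) are feasible when $c_3$ is large enough. ■

**Remark 1.** The main content of Theorem 1 is statement (iii). If $\mathcal V_\ell=\mathbb R^n$, then $\Theta$ is the whole gain and only an analysis test remains. Statement (iii) shows that, for fixed $p,a,\kappa,\varepsilon$, all but a bounded number of the $pn$ coordinates of the gain can be found by convex optimization. No rank condition is imposed on the delayed terms.

**Remark 2.** The exponents $c_i$ can be read off the proofs. They are large and have not been optimized, and LMI($\Theta$) is larger than the LMI in [1]. Statement (i) remains valid at low orders.

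### 3.1. Controller synthesis without tuning

With the orders (15), let $\mathcal N$ be a maximal $h^{-c_0}$-separated subset of the ball $\|\Theta\|\le h^{c_0}$ in $\mathbb R^{p\times\nu}$. This list depends only on $p$, $\nu$ and $h$.

Call the plant *regular with full disturbance* if $B_2B_2^\top\succeq a^{-2}I$ and, for all real $\omega$ and complex $x,u$,

$$|x|^2+|u|^2\le a^2\left(\big|J_1^{1/2}(C(j\omega)x+D_1u)\big|^2+\big|\Delta(j\omega)x-B_1u\big|^2\right). \tag{19}$$

Condition (19) is a quantitative form of the usual requirement that the control channel have no zeros on the imaginary axis or at infinity. It holds, for example, if $z=\mathbf{col}(x,u)$ and $J_1=I$.

**Theorem 2.** *Under the assumptions of Theorem 1,*

$$|\mathcal N|\le\exp\left(c\,p^2a^{12}\kappa^2\log^3h\right).$$

*Either LMI($\Theta$) is feasible for some $\Theta\in\mathcal N$, in which case it returns an admissible gain, or $\mathcal K(\kappa,\varepsilon)$ is empty.*

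*If the plant is regular with full disturbance, every admissible gain has index at most $(2a)^c$. With this value of $\kappa$, infeasibility of the whole list proves that no gain is admissible with margin $\varepsilon$.*

*Proof.* Comparing volumes gives $|\mathcal N|\le(3h^{2c_0})^{p\nu}$, and the bound follows from (9) and (15). By maximality, every point of the ball is within $h^{-c_0}$ of $\mathcal N$. The alternative therefore follows from Theorem 1(i) and (iii).

Now let $K$ be admissible, and put $x=R_K(j\omega)B_2w$, $u=Kx$ and $\xi=\mathbf{col}(x,u)$. Expanding $\Phi\le0$ gives

$$\big|J_1^{1/2}(Cx+D_1u)\big|^2\le(2a)^c\left(|\xi||w|+|w|^2\right).$$

Also $|\Delta x-B_1u|\le a|w|$. Hence (19) implies $|\xi|\le(2a)^c|w|$. Since $B_2$ has a right inverse of norm at most $a$, the maximum principle gives the bound on the index. ■

**Remark 3.** Take $J_1=I$, $J_2=0$ and $J_3=-\gamma^2I$, and let the plant be regular with full disturbance. Then the list either returns a stabilizing gain with $\mathcal L_2$ gain below $\gamma$, or proves that $\|T_K\|_\infty^2>\gamma^2-\varepsilon$ for every stabilizing $K$. For fixed $a$ and $p$, the number of LMIs is quasi-polynomial in $1/\varepsilon$ and is bounded independently of $n$. The bound is exponential in powers of $a$ and $\kappa$, so it does not give a polynomial algorithm for arbitrary data.

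## 4. Analytical Examples

### 4.1. A plant missed by scalar slack variables

Take $r=1$, any $\mathcal L_2$ gain level $\gamma>0$, and

$$
\begin{aligned}
\dot x_1&=0.8x_1-x_1(t-1)+w,\\
\dot x_2&=-8x_2-8x_2(t-1)+w,\\
\dot x_3&=x_1+x_2+x_3+u,\qquad z=x_3 .
\end{aligned}
$$

The function $g_1(s)=s-0.8+e^{-s}$ has no zero $\sigma+j\omega\in\mathbb C_+$. Indeed, its imaginary part forces $\omega=0$, and $\sigma+e^{-\sigma}\ge1$. The function $g_2(s)=s+8+8e^{-s}$ has no such zero either, since $g_2(0)\neq0$ and $|s+8|>8$ elsewhere on $\mathbb C_+$. Hence $K=[-1\ \ {-1}\ \ {-2}]$ is admissible, with $T_K=0$.

Here $\mathcal V_\ell=\operatorname{span}(e_3)$, so there is one tuning parameter. For $W=e_3$, $\Theta=-2$ and $L=1$, we get $Z(s)=e_3/(s+1)$ and $Y=0$. With $E=[-1\ \ {-1}\ \ 0]$, the output of $\Sigma_1$ is $z=d_3/(s+1)$. Both auxiliary systems have a positive margin for small $\delta$, so LMI($-2$) is feasible for large $N$ by Lemma 3.

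In contrast, the conditions of [1, Theorem 1] fail for every basis $\mathbf m$ and all tuning parameters. Suppose that inequality (22) of [1] holds, with slack variable $X$ and gain $K$. Evaluate its quadratic form at

$$\mathbf{col}\big(j\omega v,\ v,\ e^{-j\omega}v,\ \hat{\mathbf m}(j\omega)\otimes v,\ 0,\ 0\big),\qquad v\ne0 .$$

In the notation of [1], the terms in $\check P,\check Q,\check R,\check S$ cancel, and the term in $\check U$ is nonnegative by Bessel's inequality. It follows that

$$\operatorname{Re}\big[\bar\phi(\omega)\,v^*\Delta_K(j\omega)Xv\big]>0,$$

where the scalar $\phi(\omega)$ depends on the tuning parameters but not on $v$. The first diagonal block of the inequality gives $X+X^\top\succ0$. Taking $v=e_1$ and $v=e_2$, we obtain $\operatorname{Re}[\bar\phi\,g_i(j\omega)]>0$ for $i=1,2$.

Thus no convex combination of $g_1$ and $g_2$ has an imaginary zero, and by continuity all of them are stable. However, $\frac{10}{11}g_1+\frac1{11}g_2=s+\frac{18}{11}e^{-s}$ is unstable, because $18/11>\pi/2$. This is a contradiction.

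### 4.2. The exponent $p^2$

Let $n=p=2k\ge6$, and take $\dot x=-x(t-1)+u+w$ and $z=x$. A gain is stabilizing exactly when $s-\lambda+e^{-s}$ has no zero in $\mathbb C_+$ for each of its eigenvalues $\lambda$. This condition is $2\pi j$-periodic in $\lambda$ and holds at $\lambda=0$. At $\lambda=j\pi$ there is a zero $j\pi+\sigma$ with $\sigma=e^{-\sigma}>0$. So the condition fails on a closed disc of some radius $\tau_0\in(0,0.1]$ about $j\pi$.

The gains

$$K_O=8\pi\begin{bmatrix}0&O\\-O^\top&0\end{bmatrix},\qquad O\in SO(k),$$

are normal, with eigenvalues $\pm8\pi j$. For a large fixed $\mathcal L_2$ gain level, they all lie in one class $\mathcal K(\kappa,\varepsilon)$, with $a\ge8\pi$, $\kappa$ and $\varepsilon$ independent of $p$. Take $\varepsilon$ small enough that $h^{-c_0}\le\tau_0$. Theorems 1(iii) and 2 then give $e^{O(p^2)}$ convex sets of admissible gains whose union comes within $\tau_0$ of every $K_O$.

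This order is optimal. Suppose that one convex set of stabilizing gains contains points within $\tau_0$ of $K_O$ and of $K_{O'}$. The segment joining these points stays within $\tau_0$ of the skew-symmetric matrices, so all its eigenvalues satisfy $|\operatorname{Re}\lambda|\le\tau_0$. They start within $\tau_0$ of $\pm8\pi j$ and cannot reach $|\operatorname{Im}\lambda|=7\pi$. Schur's inequality at the midpoint gives

$$64\pi^2\big(k+\operatorname{tr}O^\top O'\big)=\big\|\tfrac12(K_O+K_{O'})\big\|_F^2\ge2k(7\pi-\tau_0)^2>96\pi^2k .$$

Hence $\operatorname{tr}O^\top O'>k/2$.

A function on $SO(k)$ with Lipschitz constant $\Lambda_0$ in the Frobenius norm exceeds its Haar mean by $t$ with probability at most $\exp(-(k-2)t^2/(24\Lambda_0^2))$ [18, Theorem 5.17]. The trace has mean zero and $\Lambda_0=\sqrt k$. Each convex set therefore serves a set of matrices $O$ of measure at most $e^{-k(k-2)/96}$, and at least $e^{p(p-4)/384}$ convex sets are needed. This lower bound concerns approximating all these gains by convex pieces, not finding a single one.

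## 5. Conclusion

We have given LMIs that are necessary and sufficient, for a suitable tuning matrix, for strictly dissipative stabilization of the nominal DDS of [1] by memoryless feedback. For fixed data norms, index and margin, the tuning matrix has $O(p^2)$ entries whatever the state dimension, and it can be taken from a finite list. For regular plants with full disturbance, this solves the problem over all gains to any prescribed accuracy. We have not treated the structured uncertainties of [1, Theorem 2] or tested the method numerically.

## Appendix A. Proof of Lemma 3

*Proof.* (a) This is the argument of [1]. Bessel's inequality gives $\int_{-r}^0x^\top(t+\tau)Ux(t+\tau)\,d\tau\ge y^\top(I\otimes U)y$, and likewise for $S$. Hence (7) implies

$$\mathsf v\ge0,\qquad\dot{\mathsf v}+\Phi\le-\eta_0\left(|x|^2+|w|^2\right).$$

These inequalities extend to complex solutions. Along $e^{st}(x,w)$ with $s\in\mathbb C_+$, we have $\dot{\mathsf v}=2(\operatorname{Re}s)\mathsf v\ge0$, which proves the claim.

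(b) By Lemma 2(b), the zero gain has property $\mathrm P(\eta)$ with $1/\eta$ moderate. Letting $\omega\to\infty$ with $f=0$ gives $\Phi(D_2w,w)\le-\eta|w|^2$. So there is a moderate $\sigma>0$ with

$$\Phi(C_2x_r+D_2w,w)-\sigma|x_r|^2\le-\tfrac\eta2\left(|x_r|^2+|w|^2\right). \tag{A.1}$$

Put $\upsilon=\eta/(2a)$. For $\chi=\mathbf{col}(x,x_r,y,w)$, define

$$Q(\chi)=(\sigma+2r\upsilon)|x|^2-\sigma|x_r|^2-\upsilon|y|^2+\Phi(\mathbf C\chi,w).$$

We verify the condition of Lemma 1. The case $\mathbf H\chi=0$ is (A.1).

Suppose that $\mathbf A\chi=j\omega\mathbf H\chi$. Identify $y$ with the function $y(\tau)=M_N^\top(\tau)y$, and put $y_m=\int_{-r}^0M(\tau)y(\tau)d\tau$. Then

$$j\omega x=A_1x+A_2x_r+A_3y_m+B_2w,\qquad \int_{-r}^0(g'+j\omega g)\,y\,d\tau=g(0)x-g(-r)x_r \tag{A.2}$$

for every $g$ in the span of the entries of $\mathbf m_N$.

*High frequencies.* Let $g$ run through the entries of $\mathbf m$. For $|\omega|\ge\Omega$, with $\Omega$ a large power of $h$, (A.2) gives $|x|+|y_m|\le h^c(|x_r|+|w|)/\Omega$. By (A.1), a moderate $\Omega$ ensures

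$$Q(\chi)\le-\tfrac\eta4\left(|x_r|^2+|w|^2\right)-\upsilon|y|^2 .$$

This is negative unless $\chi=0$.

*Low frequencies.* Let $|\omega|\le\Omega$. Put $\tilde y(\tau)=y(\tau)-e^{j\omega\tau}x$ and $\tilde x=x_r-e^{-j\omega r}x$. By (A.2), the linear map

$$\mathcal L(g)=\int_{-r}^0(g'+j\omega g)\otimes\tilde y\,d\tau+g(-r)\otimes\tilde x$$

vanishes on scalar and vector polynomials of degree at most $N$. For $g\in C^2$, approximate $g'$ by its Bernstein polynomial of degree $N-1$, and integrate starting from the value $g(-r)$. The error in the derivative is at most $r\max|g''|/(2\sqrt{N-1})$. Thus

$$|\mathcal L(g)|\le h^cN^{-1/2}\max|g''|\;\|\tilde y\| .$$

Apply this to the three functions

$$e^{-j\omega\tau},\qquad(\tau+r)e^{-j\omega\tau},\qquad\int_{-r}^\tau e^{j\omega(t-\tau)}\mathbf m(t)\,dt,$$

whose second derivatives are moderate. With $\theta=h^cN^{-1/2}$, we obtain

$$|\tilde x|,\quad\Big|\int_{-r}^0e^{-j\omega\tau}\tilde y\,d\tau\Big|,\quad\Big|\int_{-r}^0M\tilde y\,d\tau\Big|\ \le\ \theta\|\tilde y\| .$$

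It follows that

$$|x_r|^2\ge|x|^2-2\theta|x|\|\tilde y\|,\qquad |y|^2\ge r|x|^2+\|\tilde y\|^2-2\theta|x|\|\tilde y\| .$$

Moreover, both $\Delta(j\omega)x-B_2w$ and $\mathbf C\chi-C(j\omega)x-D_2w$ have norm at most $2a\theta\|\tilde y\|$. For $\theta\le1$, property $\mathrm P(\eta)$ and $r\upsilon\le\eta/2$ give

$$Q(\chi)\le-\tfrac\eta2\left(|x|^2+|w|^2\right)-\upsilon\|\tilde y\|^2+h^c\theta\left(|x|^2+|w|^2+\|\tilde y\|^2\right).$$

Once $N$ exceeds a moderate threshold, this is negative unless $\chi=0$.

Lemma 1 now provides $P$. The last inequality in (7) holds with $S=(\sigma+r\upsilon)I$ and $U=\upsilon I$.

*Positivity.* Consider (6) with the parameters $(P,\sigma I,\upsilon I)$. Along unforced solutions it is nonincreasing, by the inequality just obtained and Bessel's inequality. It tends to zero by stability. It is therefore nonnegative on continuous initial functions, and by density on $\mathbb R^n\times\mathcal L_2$. Evaluating it at $(x,M_N^\top(\cdot)y)$ gives $P+[0_n\oplus(I\otimes S)]\succeq0$. Adding a small multiple of $I$ to $P$ makes this inequality strict and preserves the others. ■

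## Appendix B. Proof of Lemma 4

*Proof.* Let $K_1\in\mathcal K(\kappa,\varepsilon)$. By Lemma 2(b) it has property $\mathrm P(8\eta)$ with $1/\eta$ moderate. Write $z_0=D_1u+D_2w$.

*A delay-free model of the fast motion.* For $s\in\mathbb C_+$, $\beta>0$ and $u=K_1x$, put

$$g=(s+\beta)x-B_1u-B_2w. \tag{B.1}$$

Then $|x|\le a(|u|+|w|+|g|)/\beta$. The tuple $(\mathbf{col}(0,u),w,g,z_0)$ differs by at most $h^c|x|$ from the tuple (5) at the point $s+\beta$. By Lemma 2(a), a moderate $\beta$ gives

$$\Phi(z_0,w)+2\eta\left(|u|^2+|w|^2\right)\le(2\eta)^{-1}|g|^2 .$$

Taking $w=g=0$ shows that $B_1K_1-\beta I$ is Hurwitz. With $\eta$ in place of $2\eta$, the inequality has a uniform margin in $(w,g)$, also as $\omega\to\infty$.

Apply Lemma 1 to the system $\dot x=(B_1K_1-\beta I)x+B_2w+g$. The resulting storage matrix is positive definite, because for $w=g=0$ it satisfies a strict Liapunov inequality. Call its inverse $X$, and put $V=K_1X$. For all complex $\zeta,w,g$, with $u=V\zeta$, we have

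$$-2\beta\zeta^*X\zeta+2\operatorname{Re}\,\zeta^*(B_1u+B_2w+g)+\Phi(z_0,w)+\eta\left(|u|^2+|w|^2\right)\le\eta^{-1}|g|^2. \tag{B.2}$$

The choice $w=0$, $g=\eta\zeta$ gives

$$\eta\left(|\zeta|^2+|u|^2\right)\le2|\zeta|\left(\beta|X\zeta|+a|u|\right). \tag{B.3}$$

*The new gain.* For $\mu>0$, define $K=V(X+\mu I)^{-1}$. Write $x=(X+\mu I)\zeta$, so that $u=Kx=V\zeta$. Then $|X\zeta|\le|x|$ and $|\zeta|\le|x|/\mu$. By (B.3), $\|K\|$ is moderate whenever $1/\mu$ is. Independently of $\mu$, (B.3) also gives

$$|\zeta|\le h^c\left(|x|+|u|\right). \tag{B.4}$$

Let $\xi,f,z$ be given by (5) for this gain.

*High frequencies.* If $|s|\ge\Omega$, then

$$|x|\le h^c\left(|\xi|+|w|+|f|\right)/\Omega. \tag{B.5}$$

Choose $g$ as in (B.1), so that $g=f+(\beta I+A(s))x$. The first two terms of (B.2) then sum to

$$2(\operatorname{Re}s+\beta)\,\zeta^*(X+\mu I)\zeta-2\beta\zeta^*X\zeta\ge0 .$$

Hence $(\mathbf{col}(0,u),w,g,z_0)$ satisfies (4). By (B.5) and Lemma 2(a), a moderate $\Omega$, independent of $\mu$, makes $(\xi,w,f,z)$ satisfy (4) with $\eta/4$. For $w=0$ this gives $|\xi|\le4|f|/\eta$. After enlarging $\Omega$ by a moderate factor, (B.5) yields $|x|\le|f|$.

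*Low frequencies.* Let $|s|\le\Omega$. Since $u=K_1(x-\mu\zeta)$, the tuple

$$\big(\mathbf{col}(x-\mu\zeta,u),\ w,\ f-\mu\Delta(s)\zeta,\ z-\mu C(s)\zeta\big)$$

satisfies (4). By (B.4) and Lemma 2(a), a moderate $1/\mu$ again gives (4) with $\eta/4$ for $(\xi,w,f,z)$. For $w=0$, decreasing $\mu$ by a moderate factor yields

$$|x|\le\mu|\zeta|+\kappa\,|f-\mu\Delta(s)\zeta|\le(\kappa+\mu h^c)|f|\le2\kappa|f| .$$

Thus $K$ has property $\mathrm P(\eta/4)$, and $\|R_K\|_\infty\le2\kappa$. ■

## Appendix C. Proof of Lemma 5

*Proof.* Put $\Omega=16a^2$. For $|\zeta|\le3$ and $|s|\ge\Omega$, we have $\|A(s,\zeta)\|\le8a^2$, and so $\|G(s,\zeta)\|\le1$. By (8), $\Pi G$ vanishes to order $\ell+1$ at $s=\infty$. Schwarz's lemma in the variable $1/s$ gives

$$\|\Pi G(s,\zeta)\|\le(\Omega/|s|)^{\ell+1}. \tag{C.1}$$

Let $\alpha=1/(14a^4\kappa')$. On the half-plane $\operatorname{Re}s\ge-\alpha$, we have $|e^{-sr}|\le3$ and $\|\Delta'(s)\|\le7a^4$. A Neumann series from the imaginary axis shows that $R_K$ is analytic on this half-plane, with $\|R_K\|\le2\kappa'$.

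Put $H(s)=(s+1)\Pi R_K(s)B_1$ and $\Gamma=96a^3\kappa'(1+\|K\|)$. In the half-plane, $\|H(s)\|\le\Gamma$ for $|s|\le2\Omega$. For $|s|\ge2\Omega$, the identity

$$R_KB_1=G(s,e^{-sr})(I+KR_KB_1)$$

and (C.1) give $\|H(s)\|\le\Gamma2^{-\ell}$.

The function $\log\|H\|$ is subharmonic and bounded above, so it is dominated by its Poisson integral over the line $\operatorname{Re}s=-\alpha$. Seen from any point $j\omega$, the part $|\operatorname{Im}s|\ge2\Omega$ of this line has harmonic measure at least

$$\frac2\pi\arctan\frac{\alpha}{2\Omega}\ \ge\ \frac{\alpha}{4\Omega}=\frac1{896a^6\kappa'} .$$

This proves the bound on the imaginary axis. The maximum principle extends it to $\mathbb C_+$. ■
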